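# Wald inference in a varying-coefficient spatial autoregressive model with dominant units, dense networks and near unit roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic normality theorem of Sun, Zhang and Huang (2019) for the varying-coefficient mixed regressive spatial autoregressive model requires the weights matrix and the spatial multiplier to have bounded row and column sums, and the instruments to have root-$n$ strength. We keep only the bound on the row sums of the weights and add the condition $\tau/\kappa\to0$, where $\tau$ measures the row sums of the multiplier and $\kappa$ is a norm of its centered version. We assume an intercept, bounded i.i.d. covariates, a relevant regressor, independent heteroskedastic errors and series approximation errors of order $o(n^{-1/4})$. A further nondegeneracy condition requires continuous distributions when a few units dominate. An initial estimator of the spatial parameter has error $O_p(1/\kappa)$, which matches a local minimax lower bound. A randomized instrumental variable estimator built on it has a chi-squared Wald statistic and loses at most an arbitrarily slowly diverging factor in rate. For nonnegative row-normalized weights and a spatial parameter bounded away from $\pm1$, the condition holds exactly when the sum of squares of the column-centered weights diverges. Otherwise no estimator is uniformly consistent.

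*Keywords:* Dominant units; Instrumental variables; Minimax rate; Near unit root; Semiparametric varying coefficient; Series approximation

## 1. Introduction

Varying-coefficient spatial autoregressions combine flexible covariate effects with dependence among neighboring responses. Sun, Zhang and Huang (2019), henceforth SZH, proposed a series two-stage least squares estimator for such a model and established root-$n$ normality of its parametric part. They require the weights matrix and the spatial multiplier to have bounded row and column sums. Bounds of this kind are standard in both parametric and semiparametric work (Kelejian and Prucha, 1998; Su and Jin, 2010; Su, 2012; Gupta et al., 2025). SZH also require a first-stage moment matrix with a limit of full rank. Together these conditions exclude units with many followers, networks in which everyone averages over many neighbors, and spatial parameters close to one.

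The three situations have been studied separately in parametric models. For column sums of order $n^\delta$, Pesaran and Yang (2021) obtain asymptotic normality when $\delta<1/2$, and Lee, Yang and Yu (2023) reach $\delta<1$. Lee (2004) finds slower rates under large-group interaction, and Lee and Yu (2013) study near unit roots. For the linear-in-means model on dense networks, Hayes and Levin (2024) give minimax lower bounds, and Canen and Chadha (2026) use Anderson–Rubin tests against weak network instruments. Wang and Jadbabaie (2025) derive rates for nearly regular networks, and remark that dominant units with random regressors may produce nonstandard limits. We know of no published theorem that covers the three situations together, even without a nonparametric component.

Let $v_i=(u_i,x_i,z_i)$, with $u_i$ scalar, $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^q$. The model is

$$
y_i=\lambda\sum_{j=1}^n w_{ij}y_j+m_i+\varepsilon_i,\qquad m_i=z_i^T\beta+x_i^T\alpha(u_i),\qquad i=1,\dots,n. \tag{1}
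$$

Put $\vartheta=(\lambda,\beta^T)^T$, $W=(w_{ij})$ and $C=I-\mathbf 1\mathbf 1^T/n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute row sum. Let $\|T\|_+^2=\|T\|_F^2+\|T\mathbf 1\|^2$. Whenever $I-bW$ is invertible, define

$$
G_b=W(I-bW)^{-1},\qquad A_b=CG_b,\qquad \kappa_b=\|A_b\|_+,\qquad \tau_b=\max\{1,\|G_b\|_\infty\}. \tag{2}
$$

The subscript is dropped when $b=\lambda$. The number $\kappa$ measures the cross-sectional variation of the spatial lag. In the setting of SZH, $\tau$ is bounded and $\kappa\asymp\sqrt n$.

This article extends the main normality theorem of SZH, in studentized form, to sequences $(W,\lambda)$ with bounded row sums of $W$ and $\tau/\kappa\to0$. The remaining assumptions are those listed in the abstract and stated in Condition A. Column sums may be of order $n$, $\kappa$ may diverge arbitrarily slowly or faster than $\sqrt n$, and no limits need exist. The confidence interval for $\lambda$ has length $O_p(\omega/\kappa)$, where $\omega$ diverges as slowly as the user wishes. The factor $\omega$ disappears under an explicit condition, and no estimator improves on $1/\kappa$. For nonnegative row-normalized weights and $|\lambda|\le\rho<1$, the result covers every network sequence on which uniformly consistent estimation is possible.

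The difficulty is to keep the instrument both strong and exogenous. The best instrument of Lee (2003) is $Gm$, which depends on $\lambda$. On a general network its direction can change substantially within the sampling error of any estimator of $\lambda$, so the usual plug-in argument breaks down. We first locate $\lambda$ with a heavy-tailed average of moment conditions. We then perturb the estimate so that it becomes asymptotically independent of the data. Integrating moment conditions goes back to Bierens (1982). The perturbation is related to Le Cam's (1960) discretization of initial estimators, and to the deliberately weakened instruments of Phillips and Magdalinos (2009).

Section 2 defines the estimators and Section 3 states their properties. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

## 2. Series-based instrumental variable estimation

### 2.1. Initial estimation of the parametric and nonparametric components

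Let $Y$, $Z$, $m$ and $\varepsilon$ stack the observations. Let $p^K(u)$ be a vector of $K$ basis functions, and let $D$ have rows $D_i=x_i^T\otimes p^K(u_i)^T$. Denote by $P_D$ and $P$ the projections onto the columns of $D$ and of $(Z,D)$. Put $M=I-P$ and $\hat Z=(I-P_D)Z$.

Let $F$ have rows $f(v_i)^T$, where $f$ is a fixed bounded vector function with first entry one, and the columns of $F$ lie in the span of $(Z,D)$. The default choice is $F=(\mathbf 1,Z)$.

The columns of $MG_bF$ can serve as instruments for any $b$, but they are guaranteed to be strong only near $b=\lambda$. We therefore average over $b$. With $\hat\kappa=\|CWY\|$, let $\tilde\lambda$ minimize over $[-1,1]$ the continuous function

$$
Q(\ell)=\int_{\mathbb R}\frac{\hat\kappa}{(1+\hat\kappa|b-\ell|)^{3/2}}\;
\frac{\|F^TG_b^TM(Y-\ell WY)\|^2}{\kappa_b^2}\,db. \tag{3}
$$

The weight is integrable, yet it decays slowly enough for an instrument near $\lambda$ to reject a distant value $\ell$.

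Regress $Y-\tilde\lambda WY$ on $(Z,D)$. Denote the coefficients by $(\tilde\beta,\tilde\gamma)$, the fitted values by $\hat m$ and the residuals by $\hat\varepsilon$. The varying coefficients are estimated by $\tilde\alpha(u)=\{I_p\otimes p^K(u)^T\}\tilde\gamma$.

### 2.2. Second-stage estimation of the parametric components

Fix a nondecreasing unbounded function $L$ on $[0,\infty)$ with $1<L(t)\le\log(3+t)$ and $L(2t)\le2L(t)$. It may grow arbitrarily slowly. Draw $U$ uniformly on $[0,1]$, independently of the data, and set

$$
\hat\omega=L(\hat\kappa/\tau_{\tilde\lambda}),\qquad \hat b=\tilde\lambda+\hat\omega^{U}/\hat\kappa,\qquad \hat h=MG_{\hat b}\,\hat m. \tag{4}
$$

With $\hat H=(\hat h,\hat Z)$, $R=(WY,Z)$ and $\hat\Lambda=\operatorname{diag}(\hat\varepsilon_i^2)$, the estimator and its covariance estimate are

$$
\hat\vartheta=(\hat\lambda,\hat\beta^T)^T=(\hat H^TR)^{-1}\hat H^TY,\qquad
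\hat\Sigma=(\hat H^TR)^{-1}\hat H^T\hat\Lambda\hat H(R^T\hat H)^{-1}. \tag{5}
$$

Under the conditions of Theorem 2, the inverses exist with probability tending to one.

## 3. Asymptotic results and optimality

Both $W$ and $\lambda$ may depend on $n$. The parameters $\beta$ and $\alpha$ and the covariate distribution are fixed. Let $V=(v_1,\dots,v_n)$ and

$$
\phi_i=E(z_ix_i^T\mid u_i)\{E(x_ix_i^T\mid u_i)\}^{-1}x_i,\qquad \eta_i=z_i-\phi_i .
$$

**Condition A.**

- **A.1** $W$ is nonrandom and nonzero, has zero diagonal, and $\|W\|_\infty$ is bounded. Also $|\lambda|\le1$ and $I-\lambda W$ is nonsingular.
- **A.2** The $v_i$ are i.i.d. The variables $x_i$, $z_i$ and $\alpha(u_i)$ are bounded, and the first entry of $x_i$ is one. The eigenvalues of $E(x_ix_i^T\mid u_i)$ are bounded away from zero, and $E\eta_i\eta_i^T$ is nonsingular.
- **A.3** Given $V$, the errors are independent with mean zero, variances $\sigma_i^2$ bounded away from zero, and uniformly bounded fourth moments. Their distributions may depend on $i$ and $V$.
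- **A.4** The span of $p^K$ contains the constants. The eigenvalues of $Ep^K(u_i)p^K(u_i)^T$ are bounded and bounded away from zero, and $\sup_u\|p^K(u)\|\le\zeta_0(K)$ with $\zeta_0(K)^2K/n\to0$. The $L^2$ distances of $x_i^T\alpha(u_i)$ and of each entry of $\phi_i$ from the span of the entries of $D_i$ are $o(n^{-1/4})$.
- **A.5** $\operatorname{Cov}\{f(v_i),m_i\}\ne0$.
- **A.6** One of the following holds.
  - (i) $\|A\|\log^2n=o(\kappa)$ and $\|A\mathbf 1\|=O(\|A\|_F)$.
  - (ii) Either $W\mathbf 1=\mathbf 1$ or $Em_i\ne0$. The variable $m_i$ and at least one entry of $f(v_i)$ have no atoms. Moreover $\sup_{i,a}\Pr(|\varepsilon_i-a|\le t\mid V)\le\varrho(t)$ for a fixed function with $\varrho(t)\to0$ as $t\to0$.

Condition A.1 retains one of the four norm bounds of SZH. Condition A.6(i) allows discrete variables. Condition A.6(ii) places no restriction on a row-normalized network.

For a model with an intercept and i.i.d. covariates, the network conditions of SZH are a special case of ours. Their norm bounds make $\tau$ and $\|G\|$ bounded. The rows of their first-stage matrix that belong to the instruments $WZ$ equal

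$$
\big(n^{-1}\operatorname{tr}(W^TG)\operatorname{Cov}(z_i,m_i),\ 0\big)+o_p(1).
$$

Full rank therefore forces $\operatorname{Cov}(z_i,m_i)\ne0$ and $\|A\|_F^2\asymp n$. This gives A.5, A.6(i) and $\tau/\kappa\to0$.

The rate $o(n^{-1/4})$ in A.4 does not appear in SZH. A requirement of this kind is needed because the bias of a series estimator of $\beta$ is a product of two approximation errors (Donald and Newey, 1994). With splines it can be met when the approximation errors are $O(K^{-s})$ for some $s>1/2$.

### 3.1. Asymptotic results

We write $X_n\gtrsim_p a_n$ if $a_n/|X_n|=O_p(1)$, and $X_n\asymp_p a_n$ if in addition $X_n=O_p(a_n)$. The first result shows that instrument strength follows from the conditions above.

**Lemma 1.** *Under Condition A and $\tau=O(\kappa)$, we have $\hat\kappa\asymp_p\kappa$ and $\|F^TG^TMWY\|\gtrsim_p\kappa^2$.*

Let $\alpha^o$ be the infeasible series estimator obtained by using $\lambda$ in place of $\tilde\lambda$.

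**Theorem 1.** *Under Condition A and $\tau=O(\kappa)$:*

*(a) $\tilde\lambda-\lambda=O_p(1/\kappa)$.*

*(b) $\tilde\beta-\beta=O_p(n^{-1/2})$, and there is a scalar $\mu_n=O_p(\tau/\kappa)$ such that*

$$
\sup_u\|\tilde\alpha(u)-\alpha^o(u)-(\mu_n,0,\dots,0)^T\|=O_p\{\zeta_0(K)/\sqrt n\}.
$$

Thus a weak network slows the estimation of $\alpha$ only through a constant shift of its intercept function. The next theorem is the main result. Put $\omega=L(\kappa/\tau)$.

**Theorem 2.** *Assume Condition A and $\tau/\kappa\to0$.*

*(a) As $n\to\infty$,*

$$
(\hat\vartheta-\vartheta)^T\hat\Sigma^{-1}(\hat\vartheta-\vartheta)\xrightarrow{\mathcal D}\chi^2_{q+1},\qquad
(\hat\lambda-\lambda)^2/\hat\Sigma_{11}\xrightarrow{\mathcal D}\chi^2_1 .
$$

*(b) Both $\hat\lambda-\lambda$ and $\hat\Sigma_{11}^{1/2}$ are $O_p(\omega/\kappa)$. They are $O_p(1/\kappa)$ if*

$$
\omega^2\|CG^2\|_+=o(\kappa^2). \tag{6}
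$$

*Condition (6) holds if $\omega^2\|A\|=o(\kappa)$, and in particular under A.6(i). It also holds if $\omega^2\tau^2\sqrt n=o(\kappa^2)$.*

*(c) Suppose that $\tau$ is bounded or that A.6(i) holds. Then $\hat\beta-\beta=O_p(n^{-1/2})$, and for every fixed $a\ne0$,*

$$
\{a^T(\hat\vartheta-\vartheta)\}^2/(a^T\hat\Sigma a)\xrightarrow{\mathcal D}\chi^2_1 .
$$

*Under A.6(i), $a^T(\hat\vartheta-\vartheta)/(a^T\hat\Sigma a)^{1/2}\xrightarrow{\mathcal D}N(0,1)$.*

In the setting of SZH the theorem gives root-$n$ consistency and studentized normality. The covariance estimate is robust to heteroskedasticity, whereas theirs assumes a constant error variance.

### 3.2. Optimality of the rate and of the network condition

Let $\Pr_{\ell,a}$ denote the distribution of the data when $\lambda$ is replaced by $\ell$ and the constant $a$ is added to the intercept function.

**Theorem 3.** *Assume A.1 and A.2, and let the errors be i.i.d. $N(0,\sigma^2)$ and independent of $V$. There is $c_0>0$, depending only on $\sigma$ and the bound on $|m_i|$, with the following property. For every $n$, every $|\delta|\le c_0/(\kappa+\tau)$ and every possibly randomized estimator $\check\lambda$,*

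$$
\max_{\ell\in\{\lambda,\lambda+\delta\}}\ \sup_{|a|\le3\sigma\tau/(\kappa+\tau)}\ \Pr\nolimits_{\ell,a}\big(|\check\lambda-\ell|\ge|\delta|/2\big)\ge\tfrac13 .
$$

When $\tau/\kappa\to0$, these alternatives shift the intercept by $o(1)$ and change $\kappa$ and $\tau$ by bounded factors. A vanishing shift of the intercept affects none of the proofs of Theorems 1 and 2. Hence $1/\kappa$ is the local minimax rate.

For the usual choice of weights, the network condition can be read off $W$ alone. Let $\bar w_j=n^{-1}\sum_iw_{ij}$, so that $\|CW\|_F^2=\sum_{i,j}(w_{ij}-\bar w_j)^2$.

**Corollary 1.** *Assume Condition A. Let $W$ be nonnegative with $W\mathbf 1=\mathbf 1$, and let $|\lambda|\le\rho$ for a fixed $\rho\in(0,1)$.*

*(a) If $\|CW\|_F\to\infty$, then $\tau$ is bounded and $\kappa\to\infty$. Hence Theorem 1 and all three parts of Theorem 2 apply, and $\hat\Sigma_{11}\xrightarrow{P}0$.*

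*(b) If $\|CW\|_F\not\to\infty$ and the errors are as in Theorem 3, then no estimator of $\lambda$ is consistent uniformly over $|\lambda|\le\rho$ and intercept shifts $|a|\le3\sigma$.*

## 4. Examples

The weights in these examples are row-normalized. We assume A.2–A.5 and A.6(ii).

**Groups.** Take $k\ge2$ groups of size $g\ge2$ with equal weights within groups, and $0\le\lambda<1$. The simulations of SZH use $g=10$. Here $\tau=1/(1-\lambda)$, $\|A\|\le\tau$, and

$$
\kappa^2=\frac{k-1}{(1-\lambda)^2}+\frac{k(g-1)}{(g-1+\lambda)^2}.
$$

Theorem 2(a) and (b) apply whenever $k\to\infty$, however large the groups are and however fast $\lambda$ approaches one. The estimation error is $O_p\{(1-\lambda)/\sqrt k\}$.

**A directed cycle.** Let each unit follow the next one around a circle, with $0\le\lambda<1$. Then $\|A\|\le\tau=1/(1-\lambda)$ and $\kappa^2\asymp n\min(n,\tau)$. Our condition becomes $n(1-\lambda)\to\infty$, which is the range for normal inference in a time series autoregression (Giraitis and Phillips, 2006). The estimation error is $O_p\{\sqrt{(1-\lambda)/n}\}$.

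**Two stars.** Let units 1 and 2 follow each other, and let each have $n/2$ followers in total. Two column sums equal $n/2$, outside the range of Lee, Yang and Yu (2023). For fixed $\lambda\in(-1,1)$ we have $A=CW/(1+\lambda)$ and $\kappa\asymp\sqrt n$, and (6) holds. The variation of the spatial lag stays random in the limit, because

$$
\hat\kappa^2/\kappa^2=(m_1+\varepsilon_1-m_2-\varepsilon_2)^2/2 .
$$

The Wald intervals are nevertheless valid and have length $O_p(n^{-1/2})$.

**Three tiers.** Modify the two stars so that each hub is followed by the other hub and by $\lfloor\sqrt n\rfloor$ intermediaries. Half of the remaining units average over the first set of intermediaries, and half over the second. For $|\lambda|\le\rho<1$,

$$
\kappa\asymp n^{1/4}+|\lambda|\sqrt n ,
$$

so the optimal rate depends on $\lambda$ and is not determined by a norm of $W$ alone. At $\lambda=0$ we have $\|A_b-A\|_F\asymp|b|\sqrt n$, which is of order $\kappa$ when $|b|\asymp1/\kappa$. The best instrument is then unstable at the scale of the estimation error, and (6) fails. Corollary 1 still gives valid intervals, of length $O_p(\omega n^{-1/4})$.

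## 5. Concluding remarks

Under Condition A, Wald inference in model (1) is available whenever $\tau/\kappa\to0$, at a rate that is optimal up to an arbitrarily slowly diverging factor. For nonnegative row-normalized weights and $\lambda$ bounded away from $\pm1$, this network condition cannot be weakened.

Several limitations remain. When (6) fails, the exact optimal rate is attained by $\tilde\lambda$, and we do not know whether it can be combined with a chi-squared Wald statistic. We have not shown that $\tau/\kappa\to0$ is necessary when $\tau$ is unbounded. The covariates must be i.i.d. and unrelated to the network, so parametric results for fixed regressors are not subsumed. We use no quadratic moments, and optimality refers to rates rather than constants. Finally, $\hat\vartheta$ depends on the auxiliary draw $U$, and its finite-sample behavior has not been studied.

## Appendix A. Proofs

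Throughout, $c$ is a positive constant whose value may change. By A.3, $\|T\varepsilon\|=O_p(\|T\|_F)$ for any matrix $T$ that is a function of $V$. Tightness and convergence may be checked along subsequences, which we use to split into cases.

Put $\xi=m+\varepsilon$ and $\delta=b-\lambda$. Then $WY=G\xi$. Since $M\mathbf 1=0$, we have $MG_b=MA_b$. Define

$$
\bar a_b=\frac{\operatorname{tr}A_b}{n-1},\qquad B_b=A_b-\bar a_bC .
$$

Then $\mathbf 1^TB_b=0$, $\operatorname{tr}B_b=0$, $B_b\mathbf 1=A_b\mathbf 1$, and $\|B_b\|_F^2=\|A_b\|_F^2-(n-1)\bar a_b^2$. In particular $\|B_b\|_+\le\kappa_b$ and $|\bar a_b|\le\kappa_b/\sqrt{n-1}$.

Since $\kappa\le\sqrt{2n}\,\tau$, we have $\omega=O(\log n)$. If $\tau/\kappa\to0$, then $\omega\to\infty$ and $\omega^2\tau/\kappa\to0$.

**Series approximation.** Condition A.4 gives $\zeta_0(K)^2\ge cK$, so $K=o(\sqrt n)$. Let $r_i$ be the residual of the $L^2$ projection of $x_i^T\alpha(u_i)$ on $D_i$. Then

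$$
Mm=Mr,\qquad Er_1^2=o(n^{-1/2}),\qquad \|r\|=o_p(n^{1/4}).
$$

As in Newey (1997), $E\|D^TD/n-ED_1^TD_1\|_F^2\le c\zeta_0(K)^2K/n\to0$. The eigenvalues of $D^TD/n$ are therefore bounded away from zero with probability tending to one.

Let $\eta$ and $\phi$ have rows $\eta_i^T$ and $\phi_i^T$. Since $E(x_i\eta_i^T\mid u_i)=0$, we have $E\|D^T\eta\|_F^2\le cnK$ and $E\eta_ir_i=0$. Hence $\|P_D\eta\|_F^2=O_p(K)$ and $\eta^Tr=o_p(\sqrt n)$. From $\hat Z-\eta=(I-P_D)\phi-P_D\eta$ we obtain

$$
\|\hat Z-\eta\|_F=o_p(n^{1/4}),\qquad \hat Z^T(\varepsilon+r)=\eta^T\varepsilon+o_p(\sqrt n). \tag{7}
$$

Thus $\hat Q_z=\hat Z^T\hat Z/n\xrightarrow{P}E\eta_1\eta_1^T$. It follows that the eigenvalues of $(Z,D)^T(Z,D)/n$ are also bounded away from zero with probability tending to one.

**Lemma 2.** *Assume A.1.*

*(a) For $0<\nu\le1$ and $\Pi_\nu=(I+\nu^2\mathbf 1\mathbf 1^T)^{1/2}$, we have $\|\Pi_\nu^{-1}G\Pi_\nu\|_F^2\le\kappa^2+\tau^2+\tau^2/\nu^2$.*

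*(b) If $|\delta|\tau\le1/2$, then $G_b$ exists and $|\tau_b/\tau-1|\le2|\delta|\tau$. If $\tau=O(\kappa)$, then*

$$
\|A_b-A\|_+\le c|\delta|\kappa\kappa_b,\qquad \kappa_b\ge\frac{\kappa}{1+c|\delta|\kappa},\qquad |\bar a|\le\frac{c\kappa^2}{n}.
$$

*(c) Let $\tau/\kappa\to0$. Each sufficient condition in Theorem 2(b) implies (6), and (6) implies $\|A_b-A\|_+=o(\kappa)$ uniformly over $|\delta|\le\omega/\kappa$.*

*(d) For $|b|\le2$ and large $n$, $\|A_b\|_F\le c(\|B_b\|_F+n^{-1/2})$.*

*Proof.* (a) Put $J=I-C$ and $\theta^2=1+n\nu^2$, so that $\Pi_\nu=C+\theta J$. The matrix $\Pi_\nu^{-1}G\Pi_\nu$ is the sum of the orthogonal blocks $CGC$, $\theta CGJ$, $\theta^{-1}JGC$ and $JGJ$. The squared norms of the first two add to $\|A\|_F^2+\nu^2\|A\mathbf 1\|^2$. Those of the last two are at most $n\tau^2/\theta^2$ and $\tau^2$.

(b) The first claim follows from $G_b=G(I-\delta G)^{-1}$. For square matrices $T$ and $T'$, write $TT'=TCT'+T\mathbf 1(\mathbf 1^TT'/n)$. This gives

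$$
\|TT'\|_+\le\|T\|\,\|CT'\|_++\sqrt2\,\|T\mathbf 1\|\,\|T'\|_\infty . \tag{8}
$$

Applying (8) to $A_b-A=\delta A_bG$ yields $\|A_b-A\|_+\le|\delta|\kappa_b(\kappa+\sqrt2\tau)$. The lower bound on $\kappa_b$ follows from the triangle inequality.

Let $w_k$ be the eigenvalues of $W$, and $g_k=w_k/(1-\lambda w_k)$ those of $G$. The $w_k$ are bounded and sum to zero, and $g_k-w_k=\lambda(1-\lambda w_k)g_k^2$. Schur's inequality and part (a) with $\nu=1$ give

$$
|\operatorname{tr}G|\le c\sum_k|g_k|^2\le c(\kappa^2+2\tau^2).
$$

Since $|\operatorname{tr}A-\operatorname{tr}G|\le\tau$ and $1\le\tau=O(\kappa)$, the bound on $\bar a$ follows.

(c) By (8), $\|CG^2\|_+\le\|A\|\kappa+\sqrt2\kappa\tau$. Also $\|CG^2\|_+\le\sqrt{2n}\,\tau^2$. These bounds prove the first claim. Next, $A_b-A=\delta CG^2+\delta^2A_bG^2$, so (8) gives

$$
\|A_b-A\|_+\le|\delta|\,\|CG^2\|_++\delta^2\kappa_b\big(\|CG^2\|_++\sqrt2\tau^2\big)=o(\kappa)+o(\kappa_b).
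$$

As $\kappa_b\le\kappa+\|A_b-A\|_+$, the right side is $o(\kappa)$.

(d) Taking traces in $(B_b+\bar a_bC)(I-bW)=CW$ gives

$$
\bar a_b\{n-1-b\operatorname{tr}(CW)\}=\operatorname{tr}(CW)+b\operatorname{tr}(B_bW).
$$

Here $\operatorname{tr}(CW)=-\mathbf 1^TW\mathbf 1/n=O(1)$ and $\|W\|_F\le c\sqrt n$. Hence $\sqrt n|\bar a_b|\le c(\|B_b\|_F+n^{-1/2})$. ∎

The next lemma uses exchangeability in place of bounds on column sums. Its moment calculation is the classical one for permutation statistics (Daniels, 1944).

**Lemma 3.** *Assume A.2, and let $b$ be nonrandom. Let $g_i=g(v_i)$ be bounded, and let $a$ be a random vector such that the pairs $(a_i,g_i)$ are exchangeable. Then:*

*(a) $E\|Ta\|^2\le2\|T\|_+^2Ea_1^2$ for every nonrandom matrix $T$.*

*(b) $E\|A_bP\|_F^2+E\|PA_b\|_F^2+E\|PB_bg\|^2\le c\kappa_b^2K/n$.*

*(c) $E(a^TB_bg)^2\le c\kappa_b^2Ea_1^2$.*

*One may take $a=Mr$, for which $Ea_1^2\le Er_1^2$.*

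*Proof.* Permuting the $v_i$ permutes the rows and columns of $P$. Thus $Eaa^T$ and $EP$ are linear combinations of $I$ and $\mathbf 1\mathbf 1^T$, and $E|P_{ik}|\le EP_{11}\le cK/n$. This proves (a), the first two bounds in (b), and the final statement.

The two remaining expectations have the form $\sum_{i,j,k,l}(B_b)_{ij}(B_b)_{kl}t_{ijkl}$, where $t_{ijkl}$ is $E(P_{ik}g_jg_l)$ or $E(a_ig_ja_kg_l)$. In both cases $t_{ijkl}$ depends only on which indices coincide. For each of the 15 partitions of the four positions, consider the indicator that the indices agree within blocks. By inclusion–exclusion, $t$ is a linear combination of these indicators with coefficients at most $c\max|t|$.

Four of the resulting sums are products of factors $\operatorname{tr}B_b$ and $\mathbf 1^TB_b\mathbf 1$, and so vanish. Nine are inner products among $B_b\mathbf 1$, $B_b^T\mathbf 1$ and the diagonal of $B_b$. The last two are $\operatorname{tr}(B_bB_b^T)$ and $\operatorname{tr}(B_b^2)$. Each is at most $\kappa_b^2$ in absolute value. Finally, $\max|t|$ is at most $cK/n$ in the first case and $cEa_1^2$ in the second. ∎

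**Lemma 4.** *Let $X_i$ be independent and centered, with variances bounded away from zero and bounded third absolute moments. Suppose $\sup_{i,a}\Pr(|X_i-a|\le t)\le\varrho(t)$, where $\varrho(t)\to0$ as $t\to0$. Then $|a+\psi^TX|\gtrsim_p|a|+\|\psi\|$, uniformly over scalars $a$ and vectors $\psi$.*

*Proof.* Let $\|\psi\|=1$ and $0<t\le1$. If some $|\psi_i|\ge\sqrt t$, conditioning on the other variables gives $\Pr(|a+\psi^TX|\le t)\le\varrho(\sqrt t)$. Otherwise the Berry–Esseen inequality bounds this probability by $c\sqrt t$. By scaling, $|a+\psi^TX|\gtrsim_p\|\psi\|$ in general. The claim now follows from $|a|\le|a+\psi^TX|+O_p(\|\psi\|)$. ∎

**Proof of Lemma 1.** We prove a stronger statement for later use. Let $b=\lambda$, or let $\tau/\kappa\to0$ and let $b$ be a nonrandom sequence with $|\delta|\le\omega/\kappa$. With $T=B_b^TB_b$, we claim that

$$
|m^TT\xi|\gtrsim_p\kappa_b^2,\qquad \|F^TT\xi\|\gtrsim_p\kappa_b^2. \tag{9}
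$$

By Lemma 2(b), $\kappa_b$ is bounded away from zero. If $W\mathbf 1=\mathbf 1$, then $A_b\mathbf 1=0$. Under A.6(i), Lemma 2(c) gives $\|A_b\mathbf 1\|=O(\|A_b\|_F)$ and $\|B_b\|=o(\kappa_b)$. In the remaining case $Em_1\ne0$. In every case, Lemma 2(d) yields

$$
\|B_b\|_F^2+(Em_1)^2\|B_b\mathbf 1\|^2\ge c\kappa_b^2. \tag{10}
$$

*Case 1: $\|B_b\|=o(\kappa_b)$.* Then $\|T\|_+=o(\kappa_b^2)$. By A.5 there is a fixed combination $g$ of the columns of $F$ with $\operatorname{Cov}(g_1,m_1)>0$ and $Eg_1=Em_1$. The choice $g=m$ has the same two properties. For either choice, the variance of the bilinear form $g^T T\xi$ is $O(\|T\|_+^2)$. Therefore

$$
g^TT\xi=\operatorname{Cov}(g_1,m_1)\|B_b\|_F^2+(Em_1)^2\|B_b\mathbf 1\|^2+o_p(\kappa_b^2),
$$

and (9) follows from (10).

*Case 2: $\|B_b\|\ge c\kappa_b$.* Then A.6(ii) must hold. Let $g$ be $m$ or an atomless column of $F$, and let $\psi$ be a leading unit eigenvector of $T$. Lemma 4, applied to $g-Eg$, gives

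$$
\|Tg\|\ge\|B_b\|^2|\psi^Tg|\gtrsim_p\kappa_b^2 .
$$

Applied to $\varepsilon$ given $V$, it gives $|g^TT\xi|\gtrsim_p\|Tg\|$. This proves (9).

By Lemma 3(a), $\|B_bm\|$ and $\|B_b\xi\|$ are $O_p(\kappa_b)$. Hence (9) implies

$$
\|B_bm\|\asymp_p\kappa_b. \tag{11}
$$

Now take $b=\lambda$, and let $g$ be $m$ or a column of $F$. By Lemma 3(c),

$$
g^TB^TA\xi=g^TT\xi+\bar a\,\xi^TBg=g^TT\xi+O_p(\kappa^2/\sqrt n).
$$

In particular,

$$
|m^TB^TA\xi|\gtrsim_p\kappa^2. \tag{12}
$$

Since $MCF=0$, we have $MAF=BF-PBF$, and $\|PBF\|_F=o_p(\kappa)$ by Lemma 3(b). Also $\hat\kappa=\|A\xi\|=O_p(\kappa)$. Thus $\|F^TA^TMA\xi\|\gtrsim_p\kappa^2$, which is the second assertion of the lemma. This norm is at most $\|AF\|_F\,\hat\kappa=O_p(\kappa)\hat\kappa$, so $\hat\kappa\gtrsim_p\kappa$. ∎

**Proof of Theorem 1.** *Proof of part (a).* Put

$$
\Psi_b=F^TA_b^TM\xi/\kappa_b,\qquad \Phi_b=F^TA_b^TMA\xi/\kappa_b .
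$$

The second factor in the integrand of (3) is $\|\Psi_b-(\ell-\lambda)\Phi_b\|^2$. We have $M\xi=M\varepsilon+Mr$ and $MA_bF=MB_bF$. Lemma 3(a) and (c) therefore give $E\|\Psi_b\|^2\le c$ for all $b$ at which $G_b$ exists.

Fix $\epsilon>0$. By Lemma 1 there is $\Gamma>1$ such that, for large $n$ and with probability at least $1-\epsilon$,

$$
\Gamma^{-1}\le\hat\kappa/\kappa\le\Gamma,\qquad \|F^TA^TMA\xi\|\ge\kappa^2/\Gamma. \tag{13}
$$

On this event the weight in (3) is within a factor $\Gamma^{5/2}$ of the nonrandom weight $\kappa(1+\kappa|b-\ell|)^{-3/2}$, whose integral is 4. Fubini's theorem shows that $Q(\lambda)=O_p(1)$.

Let $\mathcal B=[\lambda-\theta/\kappa,\lambda+\theta/\kappa]$, and let $\|\cdot\|_{\mathcal B}$ denote the root mean square of the Frobenius norm over $b\in\mathcal B$. For a small fixed $\theta\le1$, Lemma 2(b) gives $\kappa_b\le2\kappa$ and $\|A_b-A\|_+\le c\theta\kappa$ on $\mathcal B$. Hence $E\|(A_b-A)F\|_{\mathcal B}^2\le c\theta^2\kappa^2$. Choose $\theta$ so small that $\|(A_b-A)F\|_{\mathcal B}\le\kappa/(2\Gamma^2)$ with probability at least $1-\epsilon$. On the intersection of this event with (13),

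$$
\|\Phi_b\|_{\mathcal B}\ge\frac{\|F^TA^TMA\xi\|-\hat\kappa\|(A_b-A)F\|_{\mathcal B}}{2\kappa}\ge\frac{\kappa}{4\Gamma}.
$$

Restrict the integral (3) to $\mathcal B$ and write $t=\kappa|\ell-\lambda|$. Simultaneously for all $\ell$,

$$
Q(\ell)\ge\frac{2\theta}{\Gamma^{5/2}(2+t)^{3/2}}\max\Big\{0,\ \frac{t}{4\Gamma}-\|\Psi_b\|_{\mathcal B}\Big\}^2 .
$$

Since $\|\Psi_b\|_{\mathcal B}=O_p(1)$, the right side grows like $t^{1/2}$. As $Q(\tilde\lambda)\le Q(\lambda)=O_p(1)$ and $\epsilon$ is arbitrary, $\kappa|\tilde\lambda-\lambda|=O_p(1)$.

*Proof of part (b).* Write

$$
Y-\tilde\lambda WY=\xi+\mu_n\mathbf 1+e,\qquad \mu_n=(\lambda-\tilde\lambda)\,\mathbf 1^TG\xi/n,\qquad e=(\lambda-\tilde\lambda)A\xi. \tag{14}
$$

Since $E|\mathbf 1^TG\xi/n|\le c\tau$, part (a) gives $\mu_n=O_p(\tau/\kappa)$ and $\|e\|=O_p(1)$. In the regression on $(Z,D)$, the term $\mu_n\mathbf 1$ adds $\mu_n$ to the intercept function. The term $e$ changes the coefficient vector by $O_p(n^{-1/2})$. The infeasible estimator of $\beta$ has error $\hat Q_z^{-1}\hat Z^T(\varepsilon+r)/n$, which is $O_p(n^{-1/2})$ by (7). ∎

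**Proof of Theorem 2.**

*Step 1: $\hat b$ is asymptotically independent of the data.* By Theorem 1, $t_0=\kappa(\tilde\lambda-\lambda)=O_p(1)$. Lemmas 1 and 2(b) give $\hat\kappa/\tau_{\tilde\lambda}\asymp_p\kappa/\tau$. Hence $\hat\omega\asymp_p\omega$ and $\log\hat\omega/\log\omega\xrightarrow{P}1$.

Given the data, $\kappa(\hat b-\lambda)$ has density $\{(t-t_0)\log\hat\omega\}^{-1}$ on the interval $t_0+(\kappa/\hat\kappa)[1,\hat\omega]$. Compare it with the nonrandom density $(t\log\omega)^{-1}$ on $[1,\omega]$. Put $l_n=\exp\sqrt{\log\omega}$. On $[l_n,\omega/l_n]$ the ratio of the two densities tends to one uniformly, in probability. The second density gives this interval mass tending to one. The total variation distance between the two densities therefore tends to zero in probability.

It follows that the joint law of the data and $\hat b$ is within $o(1)$, in total variation, of a product law whose second factor is supported on $[\lambda,\lambda+\omega/\kappa]$. It suffices to prove the theorem with $\hat b$ replaced by an arbitrary nonrandom sequence $b$ with $|\delta|\le\omega/\kappa$, because a conclusion valid along every such sequence holds uniformly in $b$. For such $b$, Lemma 2(b) gives $\kappa_b\ge c\kappa/\omega$ and $\|B_b\|_\infty\le c\tau$.

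*Step 2: the score.* By (14), $\hat m=Pm+\mu_n\mathbf 1+P(\varepsilon+e)$. Since $MCP=0$ and $Pm=m-Mr$,

$$
\hat h/\kappa_b=s+\mu_ns'+d,\qquad s=B_bm/\kappa_b,\qquad s'=B_b\mathbf 1/\kappa_b,
$$

where

$$
\kappa_bd=-PB_b(m+\mu_n\mathbf 1)-MB_bMr+MA_bP(\varepsilon+e).
$$

Lemma 3 gives

$$
\|d\|=O_p\big\{\sqrt{K/n}+(Er_1^2)^{1/2}\big\}=o_p(n^{-1/4}).
$$

Thus $d^Tr=o_p(1)$. Also $s^Tr$ and $s'^Tr$ are $o_p(1)$ by Lemma 3(c), and $\mu_ns'^T\varepsilon=o_p(1)$.

The vectors $PB_bm$, $PB_b\mathbf 1$ and $MB_bMr$ are functions of $V$ with norms $o_p(\kappa_b)$. Their inner products with $\varepsilon$ are therefore $o_p(\kappa_b)$. For the last term of $d$,

$$
|\varepsilon^TMA_bP(\varepsilon+e)|\le\|PA_b^TM\varepsilon\|\,(\|P\varepsilon\|+\|e\|)=O_p(\kappa_bK/\sqrt n)=o_p(\kappa_b).
$$

Let $\Upsilon=\operatorname{diag}(\kappa_b,\sqrt nI_q)$, $\hat S=\hat H\Upsilon^{-1}$ and $S=(s,\eta/\sqrt n)$. The preceding bounds and (7) give

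$$
\hat\Psi:=\hat S^T(\varepsilon+r)=S^T\varepsilon+o_p(1),\qquad
\hat S=S+\mu_n(s',0)+\mathcal R,\qquad \|\mathcal R\|_F=o_p(n^{-1/4}). \tag{15}
$$

The matrix $S$ is a function of $V$. Its rows $S_i^T$ satisfy

$$
\max_i\|S_i\|+\max_i|s_i'|\le c(\tau/\kappa_b+n^{-1/2})\to0. \tag{16}
$$

Since $\hat h^T\hat Z=0$, (15) shows that the off-diagonal block of $S^TS$ is $o_p(1)$. By (11), $\|s\|\asymp_p1$. Hence $\Omega=\sum_i\sigma_i^2S_iS_i^T$ and its inverse are $O_p(1)$. By (16) and Lyapunov's theorem, the conditional law of $\Omega^{-1/2}S^T\varepsilon$ given $V$ converges in probability to $N(0,I_{q+1})$.

*Step 3: the variance estimate.* By (14), $\hat\varepsilon=\varepsilon+\Delta$ with $\Delta=Mr-P\varepsilon+Me$. We have $\|\Delta\|=o_p(n^{1/4})$ and $\max_i|\varepsilon_i|=O_p(n^{1/4})$. Therefore $\sum_i\|\mathcal R_i\|^2\hat\varepsilon_i^2=o_p(1)$.

Define the nonrandom weights

$$
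\pi_i=\frac1n+\frac{\sum_j(B_b)_{ij}^2+(B_b\mathbf 1)_i^2}{\kappa_b^2},\qquad \sum_i\pi_i\le2 .
$$

By Hoeffding's inequality, with probability tending to one, $\|S_i\|^2+s_i'^2\le c\pi_i\log n$ for all $i$. By exchangeability and A.3, uniformly in $i$,

$$
E(Mr-P\varepsilon)_i^2\le c(Er_1^2+K/n)=o(n^{-1/2}).
$$

The term $Me$ is handled by (16) and $\|Me\|=O_p(1)$. Consequently $\sum_i(\|S_i\|^2+s_i'^2)\Delta_i^2=o_p(1)$. Since also $\mu_n^2\sum_is_i'^2\varepsilon_i^2=o_p(1)$, we obtain

$$
\sum_i\|\hat S_i\hat\varepsilon_i-S_i\varepsilon_i\|^2=o_p(1).
$$

Chebyshev's inequality given $V$, with (16), yields $\sum_iS_iS_i^T\varepsilon_i^2=\Omega+o_p(1)$. Hence

$$
\hat\Omega:=\hat S^T\hat\Lambda\hat S=\Omega+o_p(1). \tag{17}
$$

*Step 4: the first stage.* Put $\hat\Phi=\hat h^TWY/\kappa_b$. Both $\mu_n$ and $\|d\|$ are $o_p(1/\omega)$, so

$$
\hat\Phi=s^TA\xi+o_p(\kappa/\omega). \tag{18}
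$$

Suppose first that (6) holds. Then $\|B_b-B\|_+\le\|A_b-A\|_+=o(\kappa)$ and $\kappa_b/\kappa\to1$. By Lemma 3(a) and (12), $|\hat\Phi|\gtrsim_p\kappa$.

If (6) fails, then A.6(ii) holds, by Lemma 2(c). By (11) and Lemma 3(c),

$$
s^TA_bm=\kappa_b\|s\|^2+\bar a_bs^Tm=\kappa_b\{\|s\|^2+O_p(n^{-1/2})\}\gtrsim_p\kappa_b .
$$

On the other hand, $A_b=A+\delta AG_b$ and $G_bm=A_bm+\mathbf 1(\mathbf 1^TG_bm/n)$. Hence

$$
s^TA_bm=s^TAm+\delta(A^Ts)^TA_bm+O_p(|\delta|\kappa\tau).
$$

The last term is $O_p(\omega\tau)=o_p(\kappa_b)$, and $\|A_bm\|=O_p(\kappa_b)$. Divide by $\kappa_b$ and use the fact that $1/\kappa_b$ and $|\delta|$ are at most $c\omega/\kappa$. This gives

$$
|s^TAm|+\|A^Ts\|\gtrsim_p\kappa/\omega .
$$

Now apply Lemma 4, given $V$, to $s^TA\xi=s^TAm+(A^Ts)^T\varepsilon$. With (18), we conclude that $|\hat\Phi|\gtrsim_p\kappa/\omega$.

*Proof of parts (a) and (b).* Since $\hat H^TD=0$ and $\hat h^TZ=0$,

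$$
\Upsilon(\hat\vartheta-\vartheta)=\hat J^{-1}\hat\Psi,\qquad
\Upsilon\hat\Sigma\Upsilon=\hat J^{-1}\hat\Omega(\hat J^{-1})^T,\qquad
\hat J=\begin{pmatrix}\hat\Phi/\kappa_b&0\\ \hat Z^TA\xi/(\sqrt n\kappa_b)&\hat Q_z\end{pmatrix}.
$$

By Step 4, $\hat J$ is invertible with probability tending to one. The two statistics in (a) equal $\hat\Psi^T\hat\Omega^{-1}\hat\Psi$ and $\hat\Psi_1^2/\hat\Omega_{11}$, so (a) follows from Steps 2 and 3. Moreover $\hat\lambda-\lambda=\hat\Psi_1/\hat\Phi$ and $\hat\Sigma_{11}=\hat\Omega_{11}/\hat\Phi^2$. Part (b) follows from Step 4 and Lemma 2(c).

*Proof of part (c).* First suppose that A.6(i) holds, or that $\tau$ is bounded and $\kappa>n^{1/3}$. Then (6) holds, so $\hat J$ and $\hat J^{-1}$ are $O_p(1)$. This gives the rate for $\hat\beta$.

By Lemma 3(b), $\hat Z^TA\varepsilon=\hat Z^TPA\varepsilon=o_p(\sqrt n\kappa)$. By (18), up to $o_p(1)$ the matrix $\hat J$ therefore depends on the errors only through $\psi^T\varepsilon$, where $\psi=A^Ts/\kappa$.

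Under A.6(i), $\|\psi\|=o_p(1)$, and we put $\mathcal I=\emptyset$. Otherwise put $\mathcal I=\{i:|\psi_i|>1/\kappa\}$. In this case

$$
\sum_i|\psi_i|\le\|A\|_\infty\sqrt n\,\|s\|/\kappa=O_p(\sqrt n/\kappa),
$$

so $|\mathcal I|=O_p(\sqrt n)$. Together with (16), this gives

$$
\sum_{i\notin\mathcal I}\psi_i^2+\sum_{i\in\mathcal I}\|S_i\|^2=O_p(\sqrt n/\kappa^2)=o_p(1).
$$

In both cases $\hat J$ is, up to $o_p(1)$, a function of $V$ and $(\varepsilon_i)_{i\in\mathcal I}$, while $\hat\Psi=\sum_{i\notin\mathcal I}S_i\varepsilon_i+o_p(1)$. Lyapunov's theorem, conditionally on these variables, and (17) show that $a^T(\hat\vartheta-\vartheta)/(a^T\hat\Sigma a)^{1/2}\xrightarrow{\mathcal D}N(0,1)$.

It remains to treat bounded $\tau$ with $\kappa\le n^{1/3}$. Write $A\xi=Bm+\bar aCm+A\varepsilon$. Lemmas 2(b) and 3(b) give

$$
\|\hat Z^TA\xi\|/\sqrt n\le c\|PA\xi\|=O_p\big(\kappa\sqrt{K/n}+\kappa^2/\sqrt n\big)=o_p(\kappa/\omega).
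$$

For $a=(a_1,a_2^T)^T$ we have $a^T(\hat\vartheta-\vartheta)=\hat l^T\hat\Psi$ and $a^T\hat\Sigma a=\hat l^T\hat\Omega\hat l$, where

$$
\hat l^T=\Big(\frac{a_1-a_2^T\hat Q_z^{-1}\hat Z^TA\xi/n}{\hat\Phi},\ \frac{a_2^T\hat Q_z^{-1}}{\sqrt n}\Big).
$$

If $a_1=0$, Step 4 gives $\sqrt n\,\hat l^T\xrightarrow{P}\big(0,\ a_2^T(E\eta_1\eta_1^T)^{-1}\big)$, which also proves the rate for $\hat\beta$. If $a_1\ne0$, then $\hat\Phi\,\hat l^T\xrightarrow{P}(a_1,0)$, because $\hat\Phi=O_p(\kappa)=o_p(\sqrt n)$. The squared ratio is unchanged by rescaling $\hat l$, so in both cases it converges to $\chi^2_1$. ∎

**Proof of Theorem 3.** Put $\nu=\tau/(\kappa+\tau)$ and $T=\Pi_\nu^{-1}G\Pi_\nu$. Lemma 2(a) gives $\|T\|_F^2\le2(\kappa+\tau)^2$. Take $c_0$ small enough that $|\delta|\tau\le1/2$ and $|\delta|\,\|T\|_F\le1/2$.

Mix over $a\sim N(0,\sigma^2\nu^2)$, and consider the invertible transformation

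$$
Y^*=\sigma^{-1}\Pi_\nu^{-1}\{Y-(\lambda+\delta)WY-m\}.
$$

Given $V$, this vector is $N(0,I)$ under $\lambda+\delta$. Under $\lambda$ it is normal with mean $-\delta\sigma^{-1}\Pi_\nu^{-1}Gm$ and covariance $(I-\delta T)(I-\delta T)^T$. The Kullback–Leibler divergence between the two mixtures is therefore

$$
\frac{\delta^2}{2}\|T\|_F^2-\delta\operatorname{tr}T-\log\det(I-\delta T)+\frac{\delta^2}{2\sigma^2}E\|\Pi_\nu^{-1}Gm\|^2 .
$$

The two middle terms sum to $\sum_{k\ge2}\delta^k\operatorname{tr}(T^k)/k\le\delta^2\|T\|_F^2$. By Lemma 3(a),

$$
E\|\Pi_\nu^{-1}Gm\|^2\le E\|Am\|^2+c\tau^2/\nu^2\le c(\kappa+\tau)^2 .
$$

For small $c_0$ the divergence is thus at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

The events $\{|\check\lambda-\ell|<|\delta|/2\}$ for the two values of $\ell$ are disjoint. Hence one of the two mixed error probabilities is at least $3/8$. Discarding $|a|>3\sigma\nu$ reduces it by less than $0.003$. ∎

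**Proof of Corollary 1.** We have $\tau\le1/(1-\rho)$ and $\kappa=\|A\|_F$. By Theorems 1–3, it suffices to show that along any subsequence $\|A\|_F$ is bounded if and only if $\|CW\|_F$ is bounded.

We use a version of Carleman's resolvent bound. Let $T$ be a real matrix with $\|T\|_F$ bounded and with eigenvalues $t_k$ bounded away from one. Then $\|(I-T)^{-1}\|$ is bounded. Indeed, the singular values $s_k$ of $I-T$ satisfy

$$
\sum_k(s_k^2-1-\log s_k^2)=\|T\|_F^2-2\sum_k\big(\operatorname{Re}t_k+\log|1-t_k|\big)\le\|T\|_F^2+c\sum_k|t_k|^2\le c\|T\|_F^2 .
$$

Every term on the left is nonnegative, so the $s_k$ are bounded away from zero.

Since $CWC=CW$, we have $(CW)^k=CW^k$. The spectral radius of $CW$ is therefore at most one. Moreover,

$$
A=(I-\lambda CW)^{-1}CW,\qquad I+\lambda A=(I-\lambda CW)^{-1},\qquad CW=(I+\lambda A)^{-1}A .
$$

The eigenvalues of $I-\lambda CW$ have modulus between $1-\rho$ and $2$. Applying the resolvent bound with $T=\lambda CW$, and then with $T=-\lambda A$, proves the two implications. ∎
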